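\documentclass[journal,onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage{enumitem}

\newtheorem{Theorem}{\textbf{Theorem}}
\newtheorem{corollary}{\textbf{Corollary}}
\newtheorem{lemma}{\textbf{Lemma}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{\huge Sharp Optimality Gaps for Pipelined Edge Learning Under a Deadline}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A device sends its $N$ training samples, packet by packet, to an edge processor that runs Stochastic Gradient Descent (SGD) on whatever has arrived and must stop at a deadline. Skatchkovsky and Simeone bounded the final optimality gap of this pipeline. In the explicit form of their bound, delivering only $m$ samples causes a bias proportional to the missing fraction $1-m/N$. This letter replaces that bias by $\frac{\sigma^2}{2c}\frac{N-m}{m(N-1)}$, where $\sigma^2$ is the gradient variance at the optimum and $c$ is the Polyak--\L{}ojasiewicz constant. The new bound holds for the last iterate, in any dimension and for any packet schedule, and it asks for curvature only of the full empirical loss. It includes a term due to sample reuse, which is negligible for tuned stepsizes but cannot be removed in general. A converse shows that the new bias, including its constant, is optimal among schemes that offload raw samples. This gives the asymptotic minimax gap and a closed-form rule for the packet payload.
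\end{abstract}

\section{Introduction}

\IEEEPARstart{T}{raining} a model at the edge of a wireless network often requires moving the data from a device to a nearby processor \cite{park}. Under a deadline, the processor should begin training before the transfer is over, and part of the data may never arrive. Skatchkovsky and Simeone \cite{ss} formalized this problem and extended the classical analysis of SGD \cite[Theorem~4.6]{bottou} to it. Their main theorem bounds the optimality gap in terms of the losses of the iterates on samples not yet received. These losses are left unevaluated, and a corollary bounds them through the diameter of the domain. The resulting bias does not vanish when a fixed fraction of a large dataset is delivered.

Learning from data that arrive over time has also been studied with variance reduction \cite{dyna,strsaga,continual} and with repeated steps on the latest batch \cite{echo}. For SGD on a fixed i.i.d.\ sample, losses on unseen data can be controlled by stability \cite{hrs,leiying,vary}. The closest results under a Polyak--\L{}ojasiewicz (P-L) condition on the population are in \cite{nguyen} and the work discussed there. They hold with high probability and have order $1/m$, but they concern a fixed i.i.d.\ sample with bounded gradients, and they take the algorithm's empirical gradient and gradient stability as inputs. When every update uses an independent sample, last-iterate bounds with only logarithmic losses are known \cite{attia,sk}. To our knowledge, none of these works gives the sharp cost of missing data for SGD that reuses a growing subset of a finite dataset.

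This letter determines that cost for the algorithm of \cite{ss}. We show that the bias carries an additional factor $1/m$ and no condition number, and we identify its exact constant. For small stepsizes, the noise floor becomes logarithmic rather than linear in the condition number. We then prove converse bounds and derive the optimal block size. Two of our tools are borrowed. One is on-average model stability \cite{leiying}, used with a swap coupling as in analyses of sampling without replacement \cite{skm}. The other is a Moreau envelope whose parameter shrinks towards the deadline, as in \cite{grimmer,condat}. What makes the bound sharp is that we apply stability only to the nonlinear remainder of each loss at the optimum, and treat the linear part by the variance formula of survey sampling.

Sec.~\ref{sec:model} describes the protocol and Sec.~\ref{sec:ass} states the assumptions. The main result is in Sec.~\ref{sec:main}. Sec.~\ref{sec:opt} treats converse bounds and the block size, and Sec.~\ref{sec:concl} concludes. Proofs are in the appendices.

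\section{System model}
\label{sec:model}

A device holds $N\ge2$ samples $x_1,\dots,x_N$. Given a loss $\ell$, we write $f_i(w)=\ell(w,x_i)$ for $w\in\mathbb{R}^d$, and
\begin{equation}
\mathcal{L}(w)=\frac1N\sum_{i=1}^N f_i(w),\qquad G(w)=\mathcal{L}(w)-\mathcal{L}(w^*),
\end{equation}
where $w^*$ minimizes $\mathcal{L}$. The edge node seeks a model with a small gap $G$ by time $T$.

As in \cite{ss}, sending one sample takes one time unit, each packet has an overhead of $n_o$ units, and one SGD update takes $\tau_p$ units. The samples are sent in a uniformly random order $\pi$. The node makes $K$ updates, and it holds the first $m_k$ samples at update $k$. Starting from a fixed $w_0$, it computes
\begin{equation}
\label{sgd}
w_{k+1}=w_k-\alpha_k\nabla f_{i_k}(w_k),\qquad i_k=\pi(j_k),\qquad k=0,\dots,K-1,
\end{equation}
where $j_k$ is uniform on $\{1,\dots,m_k\}$ and $\pi,j_0,j_1,\dots$ are independent. Expectations are over all these variables, including the order $\pi$.

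We allow any deterministic schedule $1\le m_0\le\dots\le m_{K-1}\le N$ and any deterministic stepsizes $\alpha_k>0$, and we set $\alpha=\max_k\alpha_k$. The protocol of \cite{ss} has a constant stepsize and $n_c$ samples per packet. Training begins after the first packet, with $n_p=(n_c+n_o)/\tau_p$ updates per block, which we take to be an integer. Hence, in that protocol,
\begin{equation}
\label{equal}
m_k=\min\{N,\ n_c\lceil (k+1)/n_p\rceil\}.
\end{equation}

\section{Technical assumptions}
\label{sec:ass}

We work under the following conditions.
\begin{enumerate}[label=(A\arabic*)]
\item Each $f_i$ is convex and $L$-smooth on $\mathbb{R}^d$.
\item There is a minimizer $w^*$ with $\|w_0-w^*\|\le D$ and $\frac1N\sum_i\|\nabla f_i(w^*)\|^2\le\sigma^2$.
\item For some $c\in[0,L]$, we have $2cG(w)\le\|\nabla\mathcal{L}(w)\|^2$ for all $w$. If $c>0$, we write $\kappa=L/c$.
\end{enumerate}

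Reference \cite{ss} assumes that the iterates stay in a set of finite diameter $D_{\mathcal W}$, and imposes its conditions on that set. We impose (A1) and (A3) globally and do not assume bounded iterates. The variance condition of \cite{ss}, with constant $M$, concerns every point and every received subset. We need it only at $w^*$ for the full dataset, so one may take $\sigma^2\le M$. Under (A3), the loss over a proper subset need not be P-L, and the minimizer need not be unique.

The P-L condition is stated in \cite{ss} for each sample, while the proof there uses it for averaged losses. The difference matters. Take $N=n_c=2$, $\ell(w,x)=(x^Tw)^2/2$, $x_{1,2}=(\cos\theta,\pm\sin\theta)$ with $\sin\theta=0.1$, and $w_0=(0,1)$. On the ball of radius $2$, the per-sample conditions hold with $L=c=1$, and the variance is at most $M=4\sin^2\theta$. After $100$ updates with $\alpha=0.1$, the bound of \cite[Theorem~1]{ss}, with $M_G=1$, is below $\frac14\sin^2\theta$. Yet Jensen's inequality gives a gap of at least $\frac12(0.999)^{200}\sin^2\theta>\frac25\sin^2\theta$. We therefore read $c$ in \cite{ss} as a constant of the averaged losses. Our main result also covers $c=0$, for which (A3) is void.

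\section{Convergence analysis}
\label{sec:main}

The explicit bound in \cite[Corollary~1]{ss}, with $m$ samples delivered, is the sum of a transient, a noise floor of at least $\frac mN\frac{\kappa\alpha M}{2}$, and the bias
\begin{equation}
\label{old}
\Big(1-\frac mN\Big)\frac{LD_{\mathcal W}^2}{2}.
\end{equation}
To state our result, we define the finite-population factor $v$, a reuse count $r$, and a reuse penalty $R$ by
\begin{equation}
\label{defR}
v(m)=\frac{N-m}{m(N-1)},\qquad r=2+\sum_{k:\,m_k<N}\frac1{m_k},\qquad
R(m)=\Big(1-\frac mN\Big)\alpha Lr\Big[\frac{LD^2}{m}+\alpha\sigma^2r(1+\alpha Lr)\Big].
\end{equation}
Here $r-2$ is the expected number of times the first sample is used before the dataset is complete. Both $v$ and $R$ are nonincreasing and vanish at $m=N$. For $0\le k\le K$, we also set
\begin{equation}
t_k=\sum_{s=k}^{K-1}\alpha_s,\qquad Q_k(a)=\prod_{s=k}^{K-1}(1-a\alpha_s),\qquad
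\mu_k=\max\Big\{c,\frac{1}{1/L+t_k}\Big\},\qquad \Lambda=1+\ln\frac L{\mu_0}.
\end{equation}
Note that $1\le\Lambda\le1+\ln\kappa$ when $c>0$.

\begin{Theorem}
\label{th1}
Assume (A1)--(A3).

(a) Let $0<\epsilon\le1/4$ and $\alpha L\le\epsilon^2/(24\Lambda)$. With $A_\epsilon=e^{2\epsilon}/(1-3\epsilon)$ and $G_0=\min\{G(w_0),\mu_0D^2/(2\epsilon)\}$, we have
\begin{equation}
\label{main}
\E[G(w_K)]\le A_\epsilon\bigg\{Q_0(c)G_0+\sum_{k=0}^{K-1}\alpha_kQ_{k+1}(c)\bigg[\frac{\sigma^2v(m_k)}{2}
+\mu_{k+1}\Big(\frac{\alpha_k\sigma^2}{\epsilon}+\frac{300\Lambda R(m_k)}{\epsilon^3}\Big)\bigg]\bigg\}.
\end{equation}

(b) Let $c>0$ and $\alpha<2/L$. With $\zeta=1-\alpha L/2$, we have
\begin{equation}
\label{large}
\E[G(w_K)]\le Q_0\Big(\frac{\zeta c}8\Big)\frac{LD^2}2+\frac L\zeta\sum_{k=0}^{K-1}\alpha_kQ_{k+1}\Big(\frac{\zeta c}8\Big)
\Big[\frac{4\sigma^2v(m_k)}c+\alpha_k\sigma^2+8R(m_k)\Big].
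\end{equation}
\textit{Proof}: See Appendix A.
\end{Theorem}

Both bounds depend only on the system parameters, and neither involves the dimension. Part (a) is the sharp one, since $A_\epsilon\to1$ as $\epsilon\to0$. Part (b) covers larger stepsizes at the price of a factor of order $\kappa/\zeta^2$. For a constant stepsize, part (a) takes a simpler form.

\begin{corollary}
\label{cor1}
In Theorem~\ref{th1}(a), let $c>0$, $\alpha_k\equiv\alpha$ and $q=1-\alpha c$. Then, for every $l\in\{1,\dots,K\}$,
\begin{equation}
\label{const}
\E[G(w_K)]\le A_\epsilon\Big[q^KG(w_0)+\frac{3\Lambda}{\epsilon}\alpha\sigma^2+U(m_{K-l})+q^lU(m_0)\Big],
\qquad U(m)=\frac{\sigma^2v(m)}{2c}+\frac{900\Lambda^2}{\epsilon^3}R(m).
\end{equation}
\textit{Proof}: See Appendix B.
\end{corollary}

The first term in \eqref{const} is the initial error. The second is the noise floor, whose order is $\alpha\sigma^2(1+\ln\kappa)$ in place of $\alpha M\kappa$. If the transfer ends before the deadline, we take $l$ to be the number of remaining updates. Then $U(m_{K-l})=0$, and the whole effect of pipelining decays geometrically. Otherwise, $U$ takes the place of the bias \eqref{old}.

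The first part of $U$ is $\sigma^2v(m)/(2c)$, which tends to zero as $m$ grows even if most of the dataset is missing. The second part accounts for overfitting to reused samples. With equal packets and a stepsize of order $\ln m/(cK)$, where $K\ge m$, it is of order $1/m^2$ up to logarithms. It does grow with $r$ at a fixed stepsize, and the next section shows that it must. If the iterates are confined as in \cite{ss}, then \eqref{swap} below allows $R(m)$ to be capped at $(1-m/N)LD_{\mathcal W}^2/32$.

\section{Converse bounds and optimal block size}
\label{sec:opt}

We call a scheme \emph{admissible} if the device chooses which raw samples to send without reading them, and the edge node learns about a received sample only by evaluating its loss and gradient, at a cost $\tau_p$ per evaluation. Randomization, feedback and arbitrary update rules are allowed. A \emph{problem} is a collection of losses and a starting point that satisfy (A1)--(A3).

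\begin{Theorem}
\label{th2}
Let $L\ge c>0$ and $\sigma,D>0$.

(a) For every admissible scheme that evaluates at most $n$ distinct samples, $1\le n<N$, the worst-case expected gap is at least
\begin{equation}
\label{lower}
\frac{\sigma^2v(n)}{2c}\Big(1-\frac{2\sigma\sqrt{v(n)}}{cD}\Big).
\end{equation}

(b) For \eqref{sgd} with $m_0\ge2$ and a constant stepsize $\alpha<2/L$, some problem has $\E[G(w_K)]\ge\big(1-(1-\alpha c)^{2K}\big)\alpha\sigma^2/8$.

(c) Let $N=2m$, $m_k\equiv m$, $K\ge10m\ln(2m)$, and $\alpha_k\equiv\alpha$ with $20/K\le\alpha L<2$. There is a problem with $c=L/80$ and $w_0=w^*$ for which \eqref{sgd} gives
\begin{equation}
\E[G(w_K)]\ge\frac{L\alpha^2\sigma^2}{14400}\Big(\frac Km\Big)^2.
\end{equation}
\textit{Proof}: See Appendix C.
\end{Theorem}

Part (a) is a bounded-parameter form of the minimax property of the sample mean \cite{bickel}, which is extended to adaptive designs in \cite[Proposition~H.4]{gn}. Part (b) is a standard calculation. Part (c) shows that SGD can overfit without limit although the full loss is well conditioned. It matches $R(m)$, evaluated at $D=0$, up to a constant whenever $\alpha Lr\le1$. The construction stores the received set in the iterate, an idea used for convex Lipschitz losses in \cite{ssk}.

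We now return to the equal packets \eqref{equal}, with a deadline $T=B(n_c+n_o)$, $B\ge2$ an integer, that is too short for a full transfer. The node can use $m=(B-1)n_c<N$ samples and can evaluate $K=(B-1)n_p$ gradients. Define
\begin{equation}
\label{neff}
n=\min\{m,K\}=(T-n_c-n_o)\min\Big\{\frac{n_c}{n_c+n_o},\frac1{\tau_p}\Big\}.
\end{equation}

\begin{corollary}
\label{cor2}
Fix $L\ge c>0$ and $\sigma,D>0$, and take any sequence of such systems with $n\to\infty$ and $\limsup n/N<1$.

(a) The smallest worst-case expected gap of an admissible scheme with this packet format is
\begin{equation}
\label{minimax}
(1+o(1))\,\frac{\sigma^2}{2c}\Big(\frac1n-\frac1N\Big).
\end{equation}

(b) If $K/(m\ln m)\to\infty$, then \eqref{sgd} with a suitable constant stepsize attains \eqref{minimax}.

(c) For any ratio $K/m$, \eqref{sgd} with suitable decreasing stepsizes has worst-case expected gap at most $(C+o(1))\sigma^2/(cn)$, where $C$ is a universal constant.

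\noindent\textit{Proof}: See Appendix D.
\end{corollary}

Thus the algorithm of \cite{ss} is asymptotically minimax optimal, including the constant, when the processor is fast in the sense that $\tau_p\ln m\to0$. With decreasing stepsizes and $n\le N/2$, it is optimal within a universal factor at every processor speed. To reach the exact constant at every speed, part (a) uses a variant of the streaming variance-reduced method of \cite{frostig}.

By \eqref{minimax}, the best payload is, up to a factor $1+o(1)$ in the gap, the one that maximizes \eqref{neff}. Write $x=n_c+n_o$. The function $(T-x)(1-n_o/x)$ is concave with its maximum at $x=\sqrt{n_oT}$. The function $(T-x)/\tau_p$ is decreasing, and it is the smaller of the two exactly when $n_c(\tau_p-1)>n_o$. Ignoring integrality, for $0<4n_o\le T\le N$ we obtain
\begin{equation}
\label{rule}
n_c^*=\min\Big\{\sqrt{n_oT}-n_o,\ \frac{n_o}{(\tau_p-1)_+}\Big\},
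\end{equation}
where the second entry is infinite for $\tau_p\le1$. The rule does not depend on the loss. For instance, with $T=10^4$ and $n_o=100$, it gives $n_c^*=900$ for $\tau_p=1$ and $n_c^*=100$ for $\tau_p=2$. No packet format lets the node evaluate more than $T/\max\{1,\tau_p\}$ distinct samples, and \eqref{neff} is asymptotically equal to this number when $n_o\ll n_c\ll T$. Unequal packets then bring no first-order gain.

\section{Conclusions}
\label{sec:concl}

We have found the exact leading cost of missing data in pipelined edge learning, and used it to choose the packet payload. Some questions remain. We have not optimized the constants of the lower-order terms, so the bound need not be numerically smaller than that of \cite{ss} for every parameter value. We have not shown that the factors $\Lambda$, the $D$-dependent part of $R$, or the factor $1+\alpha Lr$ in $R$ are necessary. It would also be of interest to find the minimax gap when the deadline is close to the time needed for a full transfer.

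\appendices
\section{Proof of Theorem 1}

\subsection{Preliminaries}
Throughout, $\zeta=1-\alpha L/2\in(0,1)$. We use the following standard facts. A convex $L$-smooth function $f$ satisfies $\|\nabla f(w)-\nabla f(u)\|^2\le L\ip{\nabla f(w)-\nabla f(u)}{w-u}$. Its gradient steps of size at most $2/L$ and its proximal maps are nonexpansive. A nonnegative $L$-smooth function $h$ satisfies $\|\nabla h\|^2\le2Lh$, so $\sqrt h$ is $\sqrt{L/2}$-Lipschitz.

Define
\[
g_i=\nabla f_i(w^*),\qquad h_i(w)=f_i(w)-f_i(w^*)-\ip{g_i}{w-w^*}.
\]
Each $h_i$ is nonnegative, convex and $L$-smooth. Since $\sum_ig_i=0$, the average of the $h_i$ is $G$. In particular, $h_i$ and $\nabla h_i$ vanish at every minimizer of $\mathcal L$.

The index $i_k$ is marginally uniform, so $\E\|g_{i_k}\|^2\le\sigma^2$. The mean of $g_{\pi(1)},\dots,g_{\pi(m_k)}$ has second moment at most $\sigma^2v(m_k)$, by the variance formula for sampling without replacement. If a vector $y$ is determined by $\pi,j_0,\dots,j_{k-1}$, averaging over $j_k$ and applying Cauchy--Schwarz therefore gives
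\begin{equation}
\label{linear}
|\E\ip{g_{i_k}}{y}|\le\sigma\sqrt{v(m_k)\,\E\|y\|^2}.
\end{equation}

Let $u$ be any minimizer and $H=\ip{\nabla h_i(w)}{w-u}$. Then $H\ge\max\{h_i(w),\|\nabla h_i(w)\|^2/L\}$, and Young's inequality gives $\|\nabla f_i(w)\|^2\le LH/(1-\zeta/2)+2\|g_i\|^2/\zeta$. As $\alpha_kL\le2(1-\zeta)\le2(1-\zeta/2)^2$, expanding the square yields
\begin{equation}
\label{onestep}
\|w-\alpha_k\nabla f_i(w)-u\|^2\le\|w-u\|^2-\zeta\alpha_kH-2\alpha_k\ip{g_i}{w-u}+\frac{2\alpha_k^2}{\zeta}\|g_i\|^2 .
\end{equation}

\subsection{From the received samples to the full dataset}

\begin{lemma}
\label{lem}
Let $\Delta_k=16R(m_k)/\zeta^2$. For every $k<K$ and every deterministic nonexpansive map $\psi$,
\[
\Big|\sqrt{\E[h_{i_k}(\psi(w_k))]}-\sqrt{\E[G(\psi(w_k))]}\Big|\le\sqrt{\Delta_k}.
\]
\end{lemma}

\begin{IEEEproof}
If $m_k=N$, the two expectations are equal. Assume that $\phi=1-m_k/N>0$, so that $\sum_{s<k}1/m_s\le r-2$ and $k/m_k\le r$.

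\emph{Step 1: swapping two samples.} Draw positions $j\le m_k<j'$ uniformly and independently of everything else. Let $\pi'$ be $\pi$ with these positions exchanged, and let $w'_s$ be the iterates generated by $\pi'$ with the same $j_0,j_1,\dots$. Set
\[
X=\E[h_{\pi(j)}(\psi(w_k))]=\E[h_{i_k}(\psi(w_k))],\qquad X'=\E[h_{\pi(j')}(\psi(w_k))],\qquad \delta^2=\E\|w_k-w_k'\|^2 .
\]
Given all the positions, $\pi'$ is uniform, and $\pi'(j')=\pi(j)$. Hence $X'=\E[h_{\pi(j)}(\psi(w'_k))]$. Minkowski's inequality and the Lipschitz property of $\sqrt{h_i}$ give $|\sqrt X-\sqrt{X'}|\le\sqrt{L/2}\,\delta$. Moreover, $\E[G(\psi(w_k))]=(1-\phi)X+\phi X'$. Comparing the norms of the vectors $(\sqrt{(1-\phi)X},\sqrt{\phi X'})$ and $(\sqrt{(1-\phi)X},\sqrt{\phi X})$, we get
\begin{equation}
\label{swap}
\Big|\sqrt X-\sqrt{\E[G(\psi(w_k))]}\Big|^2\le\frac{\phi L\delta^2}2 .
\end{equation}

\emph{Step 2: stability.} Fix $j$ and $j'$. Position $j'$ is not used before update $k$. When $j_s\neq j$, both runs apply the same nonexpansive map. Therefore $\|w_k-w_k'\|\le Z+Z'$, where
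\[
Z=\sum_{s<k}\mathbf 1\{j_s=j\}\,a_s,\qquad a_s=\alpha_s\|\nabla f_{\pi(j)}(w_s)\|,
\]
and $Z'$, defined in the same way from $\pi'$, has the same law. Let $\theta_s=\Pr(j_s=j)\le1/m_s$. Split $Z$ into the martingale $\sum_s(\mathbf 1\{j_s=j\}-\theta_s)a_s$ and the sum $\sum_s\theta_sa_s$. Orthogonality of the increments and Cauchy--Schwarz give
\[
\E[Z^2]\le2\Big(1+\sum_{s<k}\theta_s\Big)\sum_{s<k}\theta_s\E[a_s^2]\le2r\sum_{s<k}\theta_s\E[a_s^2].
\]
The sum of $\theta_s\E[a_s^2]$ over $j\le m_k$ equals $\alpha_s^2\E\|\nabla f_{i_s}(w_s)\|^2$. Averaging over $j$ and $j'$, we find
\begin{equation}
\label{stab}
\delta^2\le\frac{8r}{m_k}\sum_{s<k}\alpha_s^2\,\E\|\nabla f_{i_s}(w_s)\|^2 .
\end{equation}

\emph{Step 3: the sum of squared gradients.} Let $Y_l^2=\E\|w_l-w^*\|^2+\frac\zeta L\sum_{s<l}\alpha_s\E\|\nabla h_{i_s}(w_s)\|^2$. By \eqref{linear}, \eqref{onestep} and $v(m)\le1/m$,
\[
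Y_{l+1}^2\le\big(Y_l+\alpha\sigma m_l^{-1/2}\big)^2+2\alpha^2\sigma^2/\zeta .
\]
By induction, $Y_k\le(D^2+2\alpha^2\sigma^2k/\zeta)^{1/2}+\alpha\sigma\sum_{s<k}m_s^{-1/2}$. Cauchy--Schwarz then gives
\[
Y_k^2\le2D^2+4\alpha^2\sigma^2k/\zeta+2\alpha^2\sigma^2k(r-2)\le2(D^2+\alpha^2\sigma^2kr)/\zeta .
\]
Since $\nabla f_i=g_i+\nabla h_i$, the sum in \eqref{stab} is at most
\[
2\alpha^2\sigma^2k+\frac{2\alpha L}\zeta Y_k^2\le\frac4{\zeta^2}\big[\alpha LD^2+\alpha^2\sigma^2k(1+\alpha Lr)\big].
\]
Inserting this in \eqref{stab} and using $k/m_k\le r$ shows that $\phi L\delta^2/2\le\Delta_k$.
\end{IEEEproof}

\subsection{Part (a)}
Let $\lambda_k=\epsilon/\mu_k$. Then
\[
\lambda_K=\epsilon/L,\qquad c\lambda_k\le\epsilon,\qquad 0\le\lambda_k-\lambda_{k+1}\le\epsilon\alpha_k\le\lambda_{k+1}.
\]
We track the expected Moreau envelope
\[
V_k=\E\Big[\min_y\Big\{G(y)+\frac{\|w_k-y\|^2}{2\lambda_k}\Big\}\Big].
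\]
The choices $y=w_0$ and $y=w^*$ show that $V_0\le G_0$. The Lipschitz property of $\sqrt G$ gives $G(w)\le(1+\epsilon)\big[G(y)+\frac L{2\epsilon}\|w-y\|^2\big]$ for all $y$, so
\begin{equation}
\label{ends}
\E[G(w_K)]\le(1+\epsilon)V_K .
\end{equation}

Fix $k$ and write $\lambda=\lambda_{k+1}$. Let $z$ minimize $G(z)+\|w_k-z\|^2/(2\lambda)$, and set
\[
p=\frac{w_k-z}\lambda=\nabla G(z),\qquad a=\E[G(w_k)],\qquad b=\E[G(z)],\qquad P=\E\|p\|^2 .
\]
Convexity gives $G(y)\ge G(z)+\ip p{y-z}$. Taking $y=w_k$, and using (A3) at $z$, we get
\begin{equation}
\label{abP}
a-b\ge\lambda P,\qquad 2cb\le P .
\end{equation}
Inserting the same affine lower bound in the definition of $V_k$ gives $V_k\ge b+(\lambda-\lambda_k/2)P$, while the choice $y=z$ gives $V_k\le b+\lambda P/2$. It follows that
\begin{equation}
\label{env}
b\le V_k,\qquad b+\frac{\lambda P}2\le V_k+\frac{\epsilon\alpha_kP}2,\qquad 2cV_k\le(1+\epsilon)P .
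\end{equation}
Choosing $y=z$ in $V_{k+1}$, we have
\begin{equation}
\label{Vstep}
V_{k+1}\le b+\frac{\lambda P}2-\alpha_k\E\ip{\nabla f_{i_k}(w_k)}p+\frac{\alpha_k^2}{2\lambda}\E\|\nabla f_{i_k}(w_k)\|^2 .
\end{equation}

Let $\eta=\epsilon^2/(6\Lambda)$, so that $4\alpha L\le\eta$. Apply Lemma~\ref{lem} to the identity and to the proximal map $w_k\mapsto z$. With Young's inequality, this yields
\[
(1-\eta)a-\frac{\Delta_k}\eta\le\E[h_{i_k}(w_k)]\le2a+2\Delta_k,\qquad
\E[h_{i_k}(z)]\le(1+\eta)b+\Big(1+\frac1\eta\Big)\Delta_k .
\]
By convexity, $\lambda\ip{\nabla h_i(w_k)}p\ge h_i(w_k)-h_i(z)$. Together with \eqref{linear} and $\|\nabla f_i\|^2\le2\|g_i\|^2+4Lh_i$, this gives
\begin{align*}
\E\ip{\nabla f_{i_k}(w_k)}p&\ge\frac{(1-\eta)a-(1+\eta)b-(1+2/\eta)\Delta_k}\lambda-\sigma\sqrt{v(m_k)P},\\
\frac{\alpha_k}2\E\|\nabla f_{i_k}(w_k)\|^2&\le\alpha_k\sigma^2+\eta(a+\Delta_k).
\end{align*}
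We substitute these in \eqref{Vstep}. By \eqref{abP}, $(1-2\eta)a-(1+\eta)b\ge(1-2\eta)\lambda P-3\eta b$. Using also \eqref{env} and $1+\eta+2/\eta\le3/\eta$, we obtain
\begin{equation}
\label{V2}
V_{k+1}\le V_k-\alpha_k\Big(1-2\eta-\frac\epsilon2\Big)P+\alpha_k\sigma\sqrt{v(m_k)P}
+\frac{\alpha_k}\lambda\Big(3\eta b+\alpha_k\sigma^2+\frac{3\Delta_k}\eta\Big).
\end{equation}

Let $\nu_k=\mu_{k+1}$ if $\mu_{k+1}>c$, and $\nu_k=0$ otherwise, so that $\mu_{k+1}\le c+\nu_k$. By \eqref{abP}, \eqref{env} and Young's inequality,
\[
\frac{3\eta b}\lambda=\frac{\epsilon\mu_{k+1}b}{2\Lambda}\le\frac{\epsilon P}4+\frac{\epsilon\nu_k}{2\Lambda}V_k,\qquad
\sigma\sqrt{v(m_k)P}\le\frac{1-3\epsilon}2P+\frac{\sigma^2v(m_k)}{2(1-3\epsilon)} .
\]
Since $2\eta\le\epsilon/4$, the multiples of $P$ in \eqref{V2} now sum to at most $-\alpha_k(1+\epsilon)P/2\le-\alpha_kcV_k$. Also $\alpha L\le1/384$, so $288/\zeta^2\le300$. Hence
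\begin{equation}
\label{rec}
V_{k+1}\le\Big(1-\alpha_kc+\frac{\epsilon\alpha_k\nu_k}{2\Lambda}\Big)V_k
+\alpha_k\Big[\frac{\sigma^2v(m_k)}{2(1-3\epsilon)}+\mu_{k+1}\Big(\frac{\alpha_k\sigma^2}\epsilon+\frac{300\Lambda R(m_k)}{\epsilon^3}\Big)\Big].
\end{equation}

It remains to control the $\nu_k$. Put $u_k=1/L+t_k$, so that $u_k/u_{k+1}\le1+\alpha L$. The indices with $\nu_k>0$, if any, form a final segment $k\ge k_1$. On it, $\alpha_k\nu_k=\alpha_k/u_{k+1}\le(1+\alpha L)\ln(u_k/u_{k+1})$. Moreover, $u_{k_1}\le(1+\alpha L)/\mu_{k_1+1}\le e/\mu_0$. Telescoping gives
\begin{equation}
\label{nusum}
\sum_k\alpha_k\nu_k\le(1+\alpha L)\Lambda .
\end{equation}
The coefficient of $V_k$ in \eqref{rec} is at most $(1-\alpha_kc)\exp\big(\frac{\epsilon\alpha_k\nu_k}{2\Lambda(1-\alpha L)}\big)$. By \eqref{nusum}, the product of these exponentials is at most $e^\epsilon$. Unrolling \eqref{rec} and applying \eqref{ends} proves \eqref{main}.

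\subsection{Part (b)}
Let $\mathcal W^*$ be the set of minimizers and $d_k^2=\E[\dist^2(w_k,\mathcal W^*)]$. The P-L condition implies the quadratic growth $G(w)\ge\frac c2\dist^2(w,\mathcal W^*)$ \cite{karimi}. Lemma~\ref{lem} thus gives $\E[h_{i_k}(w_k)]\ge\frac12\E[G(w_k)]-\Delta_k\ge cd_k^2/4-\Delta_k$. Apply \eqref{onestep} with $u$ the projection of $w_k$ on $\mathcal W^*$. Using \eqref{linear} and $2\sigma\sqrt{v(m_k)}\,d_k\le\zeta cd_k^2/8+8\sigma^2v(m_k)/(\zeta c)$, we get
\[
d_{k+1}^2\le\Big(1-\frac{\zeta c\alpha_k}8\Big)d_k^2+\frac{\alpha_k}\zeta\Big[\frac{8\sigma^2v(m_k)}c+2\alpha_k\sigma^2+16R(m_k)\Big].
\]
Unrolling this recursion and using $\E[G(w_K)]\le Ld_K^2/2$ proves \eqref{large}.

\section{Proof of Corollary 1}
Here $Q_{k+1}(c)=q^{K-1-k}$. For $0\le l\le K$, the geometric series, the bound $\mu_{k+1}\le c+\nu_k$ and \eqref{nusum} give
\[
\sum_{k<K-l}\alpha q^{K-1-k}\le\frac{q^l}c,\qquad
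\sum_{k<K-l}\alpha q^{K-1-k}\mu_{k+1}\le q^l\big(1+(1+\alpha L)\Lambda\big)\le3\Lambda q^l .
\]
The case $l=0$ bounds the full sums. In \eqref{main}, replace $m_k$ by $m_{K-l}$ for $k\ge K-l$ and by $m_0$ for $k<K-l$. Since $v$ and $R$ are nonincreasing, \eqref{const} follows.

\section{Proof of Theorem 2}

\subsection{Parts (a) and (b)}
Take $d=1$, $w_0=0$, $\ell(w,x)=c(w-x)^2/2$ and $x_i=\theta+z_i$. Let $\theta$ be uniform on $[-D,D]$ and, independently, let $z$ be uniform on the sphere $\{\sum_iz_i=0,\ \sum_iz_i^2=N\sigma^2/c^2\}$. Every realization satisfies (A1)--(A3), with $G(w)=c(w-\theta)^2/2$.

For (a), condition on the randomness of the scheme, and assume without loss of generality that it observes exactly $n$ values. Each new index is a function of the values already seen. By exchangeability, $\theta$ and the observed values, in order, have the law of $(\theta,x_1,\dots,x_n)$. We may thus treat the output $\hat w$ as a function of $x_1,\dots,x_n$.

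Let $\bar z$ be the mean of $z_1,\dots,z_n$. Reflect $z$ in the hyperplane orthogonal to $\mathbf 1_{\{1,\dots,n\}}-\frac nN\mathbf 1$, which subtracts $2\bar z$ from each of $z_1,\dots,z_n$, and replace $\theta$ by $\theta+2\bar z$. This map is an involution. It fixes $x_1,\dots,x_n$ and preserves the product of Lebesgue measure and the law of $z$. The squared errors at two paired points average to at least $\bar z^2$. Given $z$, both points lie in the support of the prior with probability $(1-|\bar z|/D)_+$. Hence
\[
\E[(\hat w-\theta)^2]\ge\E[\bar z^2]-\E[|\bar z|^3]/D .
\]
We have $\E[\bar z^2]=\sigma^2v(n)/c^2$. A linear functional of a uniform point on a centered sphere satisfies $\E[\bar z^4]\le3\E[\bar z^2]^2$, so $\E[|\bar z|^3]\le\sqrt3\,\E[\bar z^2]^{3/2}$. This proves \eqref{lower}.

For (b), fix any realization of the data and let $q=1-\alpha c$. Then $w_{k+1}-\theta=q(w_k-\theta)-\alpha g_{i_k}$. Given $\pi$, the $g_{i_k}$ are independent, and their conditional variances have mean $\sigma^2(1-v(m_k))\ge\sigma^2/2$. Thus $\E[G(w_K)]\ge\frac{c\alpha^2\sigma^2}4\frac{1-q^{2K}}{1-q^2}$, and $1-q^2\le2\alpha c$ gives the claim.

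\subsection{Part (c)}
\emph{Construction.} Write $w=(u,y)$, where $u\in\mathbb R^N$ and $y$ has one coordinate $y_A$ for each subset $A\subset\{1,\dots,N\}$ of size $m$. Let $\chi_A\in\mathbb R^N$ equal $1$ on $A$ and $-1$ elsewhere. With $H=4K\alpha\sigma/5$, define
\begin{align*}
\mathcal C&=\{(u,y):\ \ip{\chi_A}u-y_A\le H\ \text{ for all }A\},\\
f_i(w)&=-\sigma\Big(u_i-\frac1N\sum_ju_j\Big)+\frac L4\dist^2(w,\mathcal C)+\frac L4\sum_{A\not\ni i}y_A^2 .
\end{align*}
Each $f_i$ is convex and $L$-smooth, and $G(w)=\frac L8\big(2\dist^2(w,\mathcal C)+\|y\|^2\big)$. The point $w_0=w^*=0$ is a minimizer, and $\|\nabla f_i(0)\|\le\sigma$.

\emph{The P-L condition.} Since $N=2m$, we have $\max_A\ip{\chi_A}u=\min_\theta\|u-\theta\mathbf 1\|_1$. Let $(u',y')$ be the projection of $w$ on $\mathcal C$, and let $s=\dist(w,\mathcal C)$. Then $\|u'-\theta\mathbf 1\|_1\le H+\|y'\|$ for some $\theta$. Shrinking $u'$ towards $\theta\mathbf 1$ gives a minimizer $(u'',0)\in\mathcal C$ with $\|u'-u''\|\le\|u'-u''\|_1\le\|y'\|$. As $\|y'\|\le\|y\|+s$,
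\[
\dist^2(w,\mathcal W^*)\le\big((1+\sqrt2)s+\sqrt2\|y\|\big)^2\le5(2s^2+\|y\|^2)=40G(w)/L .
\]
Convexity gives $G(w)\le\|\nabla G(w)\|\dist(w,\mathcal W^*)$, so (A3) holds with $c=L/80$.

\emph{The trajectory.} Let $S$ be the received set, $\rho=K/m$, and $N_i(k)$ the number of uses of sample $i$ before update $k$. For $i\in S$, the count $N_i(\lceil4K/5\rceil)$ is binomial with mean at least $4\rho/5$. By the Chernoff bound, it is below $\rho/4$ with probability at most $e^{-\rho/10}\le1/(2m)$. We work on the event, of probability at least $1/2$, that all $m$ counts are at least $\rho/4$. Define
\[
\bar w_k=\Big(\alpha\sigma\big(N_i(k)-k/N\big)_{i\le N},\ 0\Big),\qquad \omega=(\chi_S,-e_S),\qquad z_k=\frac{(k\alpha\sigma-H)_+}{N+1},
\]
where $e_S$ is the unit vector of coordinate $S$. Then $\|\omega\|^2=N+1$ and $\ip\omega{\bar w_k}=k\alpha\sigma$. We have $z_k=0$ for $k\le4K/5$, and $z_k\le\alpha\sigma\rho/10$ for all $k\le K$. Hence $\alpha\sigma N_i(k)\ge5z_k/2$ for all $i\in S$ and $k\le K$.

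The point $(u',z_ke_S)=\bar w_k-z_k\omega$ lies in $\mathcal C$. Indeed, the constraint for $S$ holds by the definition of $z_k$. For $i\in S$ and $j\notin S$, we have $u'_i-u'_j=\alpha\sigma N_i(k)-2z_k\ge z_k/2$. Every $A\ne S$ therefore satisfies $\ip{\chi_A}{u'}\le\ip{\chi_S}{u'}-z_k\le H$.

We claim that $w_k=\bar w_k-\beta_k\omega$ with $0\le\beta_k\le z_k$. This holds at $k=0$. If it holds at $k$, then $\bar w_k-z_k\omega$ is the projection of $w_k$ on the half-space $\{\ip\omega\cdot\le H\}\supseteq\mathcal C$, and hence on $\mathcal C$. The last term of $f_{i_k}$ has zero gradient at $w_k$, because $i_k\in S$. So the claim holds at $k+1$, with
\[
\beta_{k+1}=\beta_k+\frac{\alpha L}2(z_k-\beta_k)\le z_k\le z_{k+1}.
\]
It follows that $z_{k+1}-\beta_{k+1}\le(1-\frac{\alpha L}2)(z_k-\beta_k)+\frac{\alpha\sigma}{N+1}$, and so $z_K-\beta_K\le\frac{2\sigma}{L(N+1)}$. Since $\alpha LK\ge20$ and $N+1\le3m$,
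\[
\beta_K\ge\frac{K\alpha\sigma/5-2\sigma/L}{N+1}\ge\frac{\alpha\sigma\rho}{30}.
\]
On the event considered, $G(w_K)\ge L\beta_K^2/8$. Multiplying by its probability proves (c).

\section{Proof of Corollary 2}
All estimates below are uniform over the problems with the given $L,c,\sigma,D$. We have $G(w_0)\le LD^2/2$. The hypotheses imply that $v(n)$ is of order $1/n$, and that $v(n')/v(n)\to1$ whenever $n'/n\to1$. From \eqref{equal} and $B-1\le n$,
\begin{equation}
\label{sched}
m_k\ge\frac{m(k+1)}K,\qquad r\le2+\frac Km(1+\ln n).
\end{equation}
If $\alpha r$ is bounded, then $R(m')=O\big(\alpha r/m'+(\alpha r)^2\big)$. In each application of Theorem~\ref{th1}(a), $\alpha\to0$, so its stepsize condition eventually holds for any fixed $\epsilon$.

\subsection{Part (a)}
An admissible scheme evaluates at most $n$ distinct samples, so Theorem~\ref{th2}(a) gives the lower bound.

For the upper bound, the node evaluates one gradient for each of the first $\min\{n_c,n_p\}$ entries of every packet, during the following block. This allows $n$ evaluations on a list chosen by the device. Let $b=\lceil n^{2/3}\rceil$ and $J=\lceil2\kappa\ln n\rceil$. The list has three independent parts.

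First, the node makes $b$ SGD updates on i.i.d.\ uniform samples, with stepsize $2\ln b/(cb)$. By Corollary~\ref{cor1} with $m_k\equiv N$, the result $y_0$ satisfies $\E[G(y_0)]=O(\ln n/b)$.

Second, it averages the gradients at $y_0$ over $n'=n-b-2Jb$ samples drawn without replacement. Call the average $\hat g$. Since $\nabla f_i=g_i+\nabla h_i$,
\[
s_0:=\E\|\hat g-\nabla G(y_0)\|^2\le v(n')\Big(\sigma+\sqrt{2L\E[G(y_0)]}\Big)^2=(1+o(1))\sigma^2v(n).
\]

Third, for $j=0,\dots,J-1$, it takes a fresh batch $I_j$ of $b$ i.i.d.\ uniform samples, each listed twice, and sets
\[
y_{j+1}=y_j-\frac1L\Big(\hat g+\frac1b\sum_{i\in I_j}\big[\nabla f_i(y_j)-\nabla f_i(y_0)\big]\Big)=:y_j-\frac{\nabla G(y_j)+e_j}L .
\]
The batch error has conditional mean zero, so $\E\|e_j\|^2\le s_0+L^2\E\|y_j-y_0\|^2/b$. Smoothness gives
\begin{equation}
\label{descent}
G(y_{j+1})\le G(y_j)-\frac{\|\nabla G(y_j)\|^2}{2L}+\frac{\|e_j\|^2}{2L}.
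\end{equation}
Let $s=\max_{j<J}\E\|e_j\|^2$. Summing \eqref{descent} yields $\sum_{j<J}\E\|\nabla G(y_j)\|^2\le2L\E[G(y_0)]+Js$. By Cauchy--Schwarz, $L^2\E\|y_j-y_0\|^2\le4J(L\E[G(y_0)]+Js)$. Hence
\[
(1-4J^2/b)\,s\le s_0+4JL\,\E[G(y_0)]/b=s_0+o(1/n),
\]
so $s\le(1+o(1))\sigma^2v(n)$. Finally, \eqref{descent} and (A3) give $\E[G(y_J)]\le n^{-2}\E[G(y_0)]+s/(2c)$, which proves \eqref{minimax}.

\subsection{Part (b)}
Here $n=m$ eventually. Choose $\beta\to\infty$ with $\beta\le\ln m$ and $\beta m\ln m/K\to0$. Set $\alpha=\beta\ln m/(cK)$ and $l=\lceil2K/\beta\rceil$. Then $\alpha=o(1/m)$ and $q^K\le q^l\le m^{-2}$. By \eqref{sched}, $m_{K-l}\ge(1-2/\beta)m$ and $\alpha r=O(\ln^3m/m)$. Thus $R(m_{K-l})=o(1/m)$ and $U(m_0)=O(1)$. Corollary~\ref{cor1} bounds the gap by $A_\epsilon(1+o(1))\sigma^2v(m)/(2c)$ for every fixed $\epsilon$. Letting $\epsilon\to0$ proves the claim.

\subsection{Part (c)}
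We write $\lesssim$ for an inequality up to a universal constant. Take $\epsilon=1/4$ and
\[
k_0=Kn^{-1/3}\in[1,K],\qquad \gamma_k=\frac{k+k_0}K\le2,\qquad \alpha_k=\frac{4(K-k)}{cK^2\gamma_k}.
\]
Then $\alpha=4n^{1/3}/(cK)$, and \eqref{sched} gives $\alpha r=O(n^{-2/3}\ln n)$. From $c\alpha_s\ge4/(s+k_0)-4/K$, we get $Q_k(c)\le e^4\gamma_k^4$. Since $\gamma_{k+1}\le2\gamma_k$, also $Q_{k+1}(c)\lesssim\gamma_k^4$. We bound the four contributions to \eqref{main} in turn.

The initial error is $O(n^{-4/3})$. For the bias, $\gamma_k^3\lesssim(k/K)^3+1/n$ and \eqref{sched} give
\[
\sum_k\frac{\alpha_kQ_{k+1}(c)}{m_k}\lesssim\frac1{cK}\sum_k\frac{\gamma_k^3}{m_k}\lesssim\frac1{cK}\Big(\frac Km+\frac rn\Big)\lesssim\frac1{cn}.
\]
For the noise, $1/L+t_{k+1}\ge t_k\ge(K-k)^2/(cK^2)$, so $\mu_{k+1}\le cK^2/(K-k)^2$. Hence $\sum_k\alpha_k^2Q_{k+1}(c)\mu_{k+1}\lesssim1/(cK)\le1/(cn)$. For the reuse penalty, we use $\mu_{k+1}\le L$, $\sum_k\alpha_kQ_{k+1}(c)\le1/c$ and the last display. Its contribution is $O\big(\alpha r/n+(\alpha r)^2\big)=o(1/n)$. This completes the proof.

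\end{document}
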